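# ON SPECTRUM-PRESERVING AUGMENTATION OF CONVEX SADDLE-POINT SYSTEMS AND THE COST OF AUGMENTING NONCONVEX ONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a nonsingular symmetric matrix $\mathcal K$ with blocks $A,B,B^T,0$, and the replacement of $A$ by $A+BWB^T$. This changes the whole matrix, its (1,1) block, and the Schur complement, and a scalar weight $W$ may square the condition number. We prove that if $A$ is positive semidefinite, then one weight makes every eigenvalue of all three matrices agree in modulus, within a factor 11, with the corresponding eigenvalue of $\mathcal K$. That weight is dense. A cheaper one, applied by a shifted solve with $B^TB$, preserves the two spectral intervals within a factor 3. For indefinite $A$ with a definite reduced Hessian, a sign-changing weight keeps all three condition numbers at most $9\kappa(\mathcal K)$. If the reduced Hessian is indefinite, its spectral gap at zero determines the worst-case loss up to an absolute constant. We also describe, within a factor 6, the bounds on the three condition numbers that can be met with a positive definite augmented block, and we characterize exactly the least condition number of the augmented block alone. Finally, an observation of Golub and Greif on the scalar $\|A\|/\|B\|^2$ is proved for semidefinite $A$ and shown to fail for indefinite $A$.

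**Key words.** indefinite linear systems, augmented Lagrangian, spectrum, condition number, Schur complement, matrix completion

**AMS subject classifications.** 65F35, 65F10, 15A42, 15A83

## 1. Introduction.

Constrained optimization and mixed discretizations of PDEs lead to linear systems of the form

$$\mathcal K\begin{pmatrix}x\\y\end{pmatrix}\equiv\begin{pmatrix}A&B\\B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}c\\d\end{pmatrix},\tag{1.1}$$

where $A$ is $n\times n$ and $B$ is $n\times p$. Many solvers eliminate $x$ first, which is impossible if $A$ is singular. The augmented Lagrangian approach [12, 14] adds $BW$ times the second block equation to the first. The solution is unchanged, and the solver now works with

$$A_W=A+BWB^T,\qquad S_W=B^TA_W^{-1}B,\qquad \mathcal K_W=\begin{pmatrix}A_W&B\\B^T&0\end{pmatrix}.\tag{1.2}$$

Golub and Greif [13] pointed out that these three matrices make conflicting demands on the weight $W$. Their experiments with $W=\gamma I$ suggested that two of the three condition numbers, and perhaps all of them, can be nearly minimized together. They proposed the value

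$$\gamma_*=\|A\|/\|B\|^2,\tag{1.3}$$

which has become a standard heuristic [2]. Augmentation is now used in incompressible flow [3], inverse problems [1], and interior methods [17]. The authors of [17] still list the selection of $\gamma$ as a subject for further research.

The closest analytical work that we know is the following. Estrin and Greif [10] study the optimization of the condition number when the nullity of $A$ has its largest possible value, $p$. Bradley and Greif use augmentation to extend the eigenvalue bounds of [18] to singular $A$ [5], and they build preconditioners from weights of low rank [4]. An example in [22] illustrates the advantage of matrix weights over scalars. Minimizing $\kappa(A_W)$ alone is a matrix completion problem. Elsner, He, and Mehrmann solved it for positive definite completions [8] and obtained a partial result in general [9].

These results leave a basic question open: *can the singularity of $A$ always be removed without making any of the matrices* (1.2) *substantially worse than $\mathcal K$?* For scalar weights the answer is no, since $\kappa(A_{\gamma I})$ may be at least of order $\kappa(\mathcal K)^2$ for every $\gamma>0$ (section 5.3).

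**Scope of this paper.** We answer the question for matrix weights. Our main result, Theorem 2.3, concerns positive semidefinite $A$. It gives a weight for which $A_W$ inherits the positive eigenvalues of $\mathcal K$, $-S_W$ inherits the negative ones, and $\mathcal K_W$ keeps both. The agreement holds for each eigenvalue, within a factor that is independent of the dimensions, the nullity, and the scaling of the blocks.

Theorem 3.1 treats arbitrary symmetric $A$ and controls the extreme singular values. It shows that the worst-case loss depends only on the spectral gap of the reduced Hessian, relative to $\|\mathcal K\|$. In section 4 we study the best condition numbers attainable for a given system, and the rule (1.3). Section 5 contains examples showing what cannot be improved, and section 6 concludes.

**Assumptions throughout.**

- $A$ and $B$ are real, $A$ is symmetric, $1\le p<n$, and $\mathcal K$ is nonsingular.
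- The columns of $Z$ form an orthonormal basis of $\ker B^T$, and $H=Z^TAZ$ is the reduced Hessian.
- Weights are real and symmetric unless stated otherwise. A subscript $\gamma$ means $W=\gamma I$.

Norms are spectral, and singular matrices have $\kappa=\infty$. For symmetric $F$ we write $|F|=(F^2)^{1/2}$, and $\|x\|_F^2=x^TFx$ if $F\succeq0$. The subscripts $11$ and $22$ denote diagonal blocks.

## 2. A weight that preserves the spectrum.

### 2.1. Formulas for the three matrices.

Partition the inverse as

$$\mathcal K^{-1}=\begin{pmatrix}X&E\\E^T&-M\end{pmatrix}.$$

Multiplication by $\mathcal K$ gives

$$AX+BE^T=I,\qquad AE=BM,\qquad B^TX=0,\qquad B^TE=I.\tag{2.1}$$

It follows that $H$ is nonsingular and

$$X=ZH^{-1}Z^T,\qquad M=E^TAE,\qquad AXA=A-BMB^T,\qquad EB^T=I-XA.\tag{2.2}$$

The next formulas are known; see [11] and [13, Props. 2.1 and 2.7].

**PROPOSITION 2.1.** *Let $W$ be any real or complex $p\times p$ matrix, and put $T=M+W$. Then*

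$$\mathcal K_W^{-1}=\begin{pmatrix}X&E\\E^T&-T\end{pmatrix},\qquad A_W=AXA+BTB^T.\tag{2.3}$$

*The matrix $A_W$ is nonsingular if and only if $T$ is, and in that case*

$$A_W^{-1}=X+ET^{-1}E^T,\qquad S_W=T^{-1}.\tag{2.4}$$

*Proof.* By (2.1), $A_WX=I-BE^T$ and $A_WE=BT$. The formulas follow by multiplication and from (2.2). If $Ty=0$ with $y\ne0$, then $Ey$ is a nonzero null vector of $A_W$. ∎

For symmetric $W$, the nonsingular matrix $[Z\ E]$ transforms $A_W$ by congruence into $\operatorname{diag}(H,T)$. Thus $A_W\succ0$ exactly when $H\succ0$ and $T\succ0$.

Complementary nontrivial projectors have equal norms [19]. Applied to $EB^T$ and $XA$, this gives

$$\|EB^T\|^2=\|AX^2A\|\le\|X\|\,\|AXA\|\qquad\text{if }H\succ0.\tag{2.5}$$

### 2.2. Spectrum analysis for a semidefinite (1,1) block.

In the rest of this section $A\succeq0$. Then $X\succeq0$, $M\succeq0$, and $0\preceq AXA\preceq A$. The matrix $\mathcal K$ has $n$ positive and $p$ negative eigenvalues, which we number outward from the origin:

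$$-\mu_p\le\dots\le-\mu_1<0<\lambda_1\le\dots\le\lambda_n.$$

Since $\mathcal K_{tW}$ is nonsingular for every $t$, the matrix $\mathcal K_W$ has the same inertia. We denote its eigenvalues by $-\mu_j'$ and $\lambda_j'$. Put $J=\operatorname{diag}(I_n,-I_p)$.

The following fact is familiar from the $\tan2\Theta$ theorem of Davis and Kahan [6].

**LEMMA 2.2.** *Vectors $(x,y)$ in the positive spectral subspace of $\mathcal K$ satisfy $\|y\|\le\|x\|$. Vectors in the negative spectral subspace satisfy $\|x\|\le\|y\|$.*

*Proof.* Let $\mathcal KV=V\Lambda$, where the columns of $V$ are orthonormal eigenvectors spanning one of the two subspaces. The matrix $C=V^TJV$ satisfies

$$C\Lambda+\Lambda C=2V^T\operatorname{diag}(A,0)V\succeq0.$$

If $Cv=\theta v$, then $\theta\,v^T\Lambda v\ge0$. Hence $C$ is semidefinite, with the sign of $\Lambda$. ∎

Our weight is built from $|\mathcal K|^{-1}$, the ideal absolute value preconditioner of [21]. Define

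$$P=(|\mathcal K|^{-1})_{11},\qquad N=P^{-1},\qquad W=E^TNE.\tag{2.6}$$

**THEOREM 2.3.** *Suppose $A\succeq0$, and let $W$ be given by* (2.6). *Then $W$, $A_W$, and $S_W$ are positive definite. Let $a_1\le\dots\le a_n$ and $s_1\le\dots\le s_p$ be the eigenvalues of $A_W$ and $S_W$. Then*

$$\tfrac12\lambda_j\le a_j\le11\lambda_j,\qquad \lambda_j\le\lambda_j'\le11\lambda_j\qquad(1\le j\le n),$$

$$\tfrac12\mu_j\le s_j\le2\mu_j,\qquad \tfrac1{11}\mu_j\le\mu_j'\le\mu_j\qquad(1\le j\le p).$$

*Proof.* Since $E$ has full column rank, $T\succeq W\succ0$, so $A_W$ and $S_W$ are positive definite. The inequality $\mathcal K_W\succeq\mathcal K$ gives $\lambda_j'\ge\lambda_j$ and $\mu_j'\le\mu_j$.

We record three properties of $N$. It is the Schur complement of the (2,2) block in $|\mathcal K|$, so

$$\|x\|_N^2\le\xi^T|\mathcal K|\xi\qquad\text{for every }\xi=(x,y).\tag{2.7}$$

Since $0\preceq X\preceq N^{-1}$, we have

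$$XNX\preceq X.\tag{2.8}$$

Finally, $N^{1/2}EW^{-1}E^TN^{1/2}$ is an orthogonal projector, so

$$ET^{-1}E^T\preceq EW^{-1}E^T\preceq P.\tag{2.9}$$

*Step 1: the lower bound on $a_j$.* By (2.4) and (2.9),

$$A_W^{-1}\preceq P+X=(|\mathcal K|^{-1}+\mathcal K^{-1})_{11}.$$

The nonzero eigenvalues of the matrix in parentheses are $2/\lambda_j$. Interlacing gives $1/a_j\le2/\lambda_j$.

*Step 2: the bounds on $s_j$.* Let $Q=(|\mathcal K|^{-1})_{22}$. Then

$$\begin{pmatrix}P&E\\E^T&Q\end{pmatrix}=\tfrac12(|\mathcal K|^{-1}+\mathcal K^{-1})+\tfrac12J(|\mathcal K|^{-1}-\mathcal K^{-1})J\succeq0.$$

Taking a Schur complement gives $W\preceq Q$. Therefore

$$S_W^{-1}\preceq Q+M=(|\mathcal K|^{-1}-\mathcal K^{-1})_{22},$$

and interlacing gives $1/s_j\le2/\mu_j$.

For the other bound, multiply (2.9) by $B^T$ and $B$, and use $|\mathcal K|=\mathcal K|\mathcal K|^{-1}\mathcal K$. Because the (2,2) block of $\mathcal K$ is zero,

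$$S_W\preceq B^TPB=|\mathcal K|_{22}=(|\mathcal K|-\mathcal K)_{22}.$$

The nonzero eigenvalues of $|\mathcal K|-\mathcal K$ are $2\mu_1,\dots,2\mu_p$. Hence $s_j\le2\mu_j$.

*Step 3: the upper bounds on $\lambda_j'$ and $a_j$.* Let $\xi=(x,y)$ lie in the span of the eigenvectors for $\lambda_1,\dots,\lambda_j$. Lemma 2.2 applies to both $\xi$ and $\mathcal K\xi$, and gives

$$\|\xi\|^2\le2\|x\|^2,\qquad \|B^Tx\|^2\le\tfrac12\|\mathcal K\xi\|^2\le\lambda_j^2\|x\|^2.$$

Together with (2.7), the first of these inequalities yields

$$\|x\|_A^2=\xi^TJ\mathcal K\xi\le2\lambda_j\|x\|^2,\qquad \|x\|_N^2\le2\lambda_j\|x\|^2.$$

By (2.2), (2.8), and $AXA\preceq A$,

$$\|B^Tx\|_W=\|x-XAx\|_N\le\|x\|_N+\|x\|_A.$$

Thus $x^TA_Wx\le10\lambda_j\|x\|^2$. For any $y'\in\mathbb R^p$, the quadratic form of $\mathcal K_W$ at $(x,y')$ is therefore at most

$$\lambda_j\big(10\|x\|^2+2\|x\|\|y'\|\big)\le11\lambda_j\big(\|x\|^2+\|y'\|^2\big).$$

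The map $\xi\mapsto x$ is injective, so these vectors $(x,y')$ form a subspace of dimension $p+j$. The minimax principle gives $\lambda_j'\le11\lambda_j$, and interlacing gives $a_j\le\lambda_j'$.

*Step 4: the lower bound on $\mu_j'$.* Let $\xi=(x,y)$ lie in the span of the eigenvectors for $-\mu_j,\dots,-\mu_p$. Let $u=Xx+Ey$ be the first block of $\mathcal K^{-1}\xi$. Lemma 2.2 and (2.7) give

$$\|\xi\|^2\le2\|y\|^2,\qquad \|u\|\le\frac{\|y\|}{\mu_j},\qquad \|u\|_N^2\le\xi^T|\mathcal K|^{-1}\xi\le\frac{2\|y\|^2}{\mu_j}.$$

In addition,

$$\|x\|_X^2+\|y\|_M^2=\xi^TJ\mathcal K^{-1}\xi\le\frac{2\|y\|^2}{\mu_j}.$$

By (2.8), $\|y\|_W=\|u-Xx\|_N\le\|u\|_N+\|x\|_X$, and so $\|y\|_W^2\le8\|y\|^2/\mu_j$. For any $x'\in\mathbb R^n$, the quadratic form of $-\mathcal K_W^{-1}$ at $(x',y)$ equals

$$-\|x'-x\|_X^2+\|x\|_X^2+\|y\|_M^2+\|y\|_W^2-2u^Tx'.$$

This is at most

$$\mu_j^{-1}\big(10\|y\|^2+2\|x'\|\|y\|\big)\le11\mu_j^{-1}\big(\|x'\|^2+\|y\|^2\big).$$

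The vectors $(x',y)$ form a subspace of dimension $n+p-j+1$. Hence the $j$th largest eigenvalue of $-\mathcal K_W^{-1}$, which is $1/\mu_j'$, is at most $11/\mu_j$. ∎

Only the constants in this theorem can be improved, in the following sense. Whenever $A_W\succ0$, interlacing gives $a_j\le\lambda_j'$ and $s_j\ge\mu_j'$. A weight that preserves the spectrum of the whole matrix up to a constant therefore cannot raise any $a_j$ above a constant multiple of $\lambda_j$, or lower any $s_j$ below a constant multiple of $\mu_j$. The weight (2.6) reaches all $n+p$ of these limits at once.

### 2.3. Practical choice of $W$.

Forming (2.6) is more expensive than solving (1.1). If only the endpoints of the two spectral intervals matter, a much simpler weight suffices.

**PROPOSITION 2.4.** *Suppose $A\succeq0$, and let*

$$W=(\lambda_n^{-1}B^TB+\mu_1I)^{-1}.\tag{2.10}$$

*Then the spectra of $A_W$, $S_W$, and $\mathcal K_W$ lie, respectively, in*

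$$[\lambda_1/3,\,2\lambda_n],\qquad[\mu_1/2,\,2\mu_p],\qquad[-\mu_p,\,-\mu_1/2]\cup[\lambda_1,\,2\lambda_n].$$

*Proof.* The matrices $A$ and $BWB^T$ lie between $0$ and $\lambda_nI$, while $M$ and $W$ lie between $0$ and $\mu_1^{-1}I$. With (2.3), this proves the assertion about $\mathcal K_W$, the upper bound for $A_W$, and the lower bound for $S_W$.

The (2,2) block of the inequality $(\mathcal K-\lambda_nI)(\mathcal K+\mu_pI)\preceq0$ gives $\|B\|^2\le\lambda_n\mu_p$. Hence $S_W\preceq W^{-1}\preceq2\mu_pI$.

Put $\delta=\mu_1^{-1}-\lambda_1^{-1}$. The diagonal blocks of $(\mathcal K^{-1}-\lambda_1^{-1}I)(\mathcal K^{-1}+\mu_1^{-1}I)\preceq0$ give

$$X^2+EE^T+\delta X\preceq\frac{I}{\lambda_1\mu_1},\qquad M^2+E^TE-\delta M\preceq\frac{I}{\lambda_1\mu_1}.$$

Whatever the sign of $\delta$, one of these implies $\|E\|^2\le1/(\lambda_1\mu_1)$. Now (2.4), (2.5), and $\|X\|\le1/\lambda_1$ give

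$$\|A_W^{-1}\|\le\|X\|+\lambda_n^{-1}\|EB^T\|^2+\mu_1\|E\|^2\le3/\lambda_1.\qquad∎$$

The same proof applies to any $W'$ with $W/\theta\preceq W'\preceq W$. The endpoints $\lambda_1/3$ and $2\mu_p$ then become $\lambda_1/(3\theta)$ and $2\theta\mu_p$. Thus estimates of $\lambda_n$ and $\mu_1$ within constant factors suffice, and the inverse in (2.10) may be replaced by a fixed spectrally equivalent preconditioner. This introduces no error in the solution, since every weight gives an equivalent system.

## 3. A sign-changing weight for an indefinite (1,1) block.

When $A$ is indefinite, making $A_W$ positive definite can square the condition number (section 5.2). We can do better with a negative weight on the large singular values of $B$ and a positive weight on the small ones.

Set $\eta=0$ if $H$ is positive or negative definite. Otherwise let $-h_-<0<h_+$ be the eigenvalues of $H$ adjacent to the origin, and set

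$$\eta=\|\mathcal K\|/\max\{h_-,h_+\}.$$

By (2.2), $0\le\eta\le\kappa(\mathcal K)$.

### 3.1. Derivation of the weight.

**THEOREM 3.1.** *There is a symmetric weight $W$, which is a function of $B^TB$, such that all singular values of $A_W$, $S_W$, and $\mathcal K_W$ lie in*

$$\big[\tfrac13\sigma_{\min}(\mathcal K),\ (3+2\eta)\|\mathcal K\|\big].$$

*In particular, all three condition numbers are at most $(9+6\eta)\kappa(\mathcal K)$.*

*Proof.* Scale so that $\|\mathcal K\|=1$, and put $\kappa=\|\mathcal K^{-1}\|\ge1$. Write $X=X_+-X_-$, where $X_\pm\succeq0$ are its positive and negative parts. Replacing $(A,W)$ by $(-A,-W)$ changes none of the singular values, so we may assume $\|X_-\|=\eta$.

Let $\rho=2+2\eta$, and choose orthonormal coordinates in which $B^TB=\operatorname{diag}(\sigma_i^2)$. Define $W=\operatorname{diag}(w_i)$ by

$$w_i=\begin{cases}-\rho/\sigma_i^2&\text{if }\sigma_i^2\ge\rho/(2\kappa),\\ 2\kappa&\text{otherwise}.\end{cases}\tag{3.1}$$

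Then $2\le|w_i|\le2\kappa$ and $\|BWB^T\|\le\rho$. Hence

$$\|A_W\|\le\|\mathcal K_W\|\le3+2\eta,\qquad\|T\|\le\|\mathcal K_W^{-1}\|\le3\kappa.\tag{3.2}$$

It remains to bound $A_W^{-1}$ and $S_W$. Split $\mathbb R^p=\mathcal Y_1\oplus\mathcal Y_2$ according to the two cases in (3.1); either space may be trivial.

For $y\in\mathcal Y_1$, let $u=B(B^TB)^{-1}y$. Then $y^TWy=-\rho\|u\|^2$, and (2.2) gives

$$-y^TTy=\rho\|u\|^2-u^TAu+u^TAXAu.$$

Since $X\succeq-\eta I$ and $X\succeq|X|-2\eta I$, we obtain

$$-y^TTy\ge\tfrac12y^T|W|y,\qquad -y^TTy\ge\|u\|^2+u^TA|X|Au.$$

The two terms of $Ey=u-XAu$ are orthogonal, and $X^2\preceq\kappa|X|$. Therefore $\|Ey\|^2\le-\kappa\,y^TTy$.

For $y\in\mathcal Y_2$, the bounds $\|M\|,\|E\|\le\kappa$ give

$$y^TTy\ge\kappa\|y\|^2=\tfrac12y^T|W|y,\qquad\|Ey\|^2\le\kappa\,y^TTy.$$

Thus $T$ is quasidefinite [20], and $D=\operatorname{diag}(-T_{11},T_{22})$ satisfies

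$$D\succeq\tfrac12|W|\succeq I,\qquad E^TE\preceq2\kappa D.\tag{3.3}$$

The matrix $D^{-1/2}TD^{-1/2}$ has the form $\left(\begin{smallmatrix}-I&C\\C^T&I\end{smallmatrix}\right)$. Its square is $\operatorname{diag}(I+CC^T,I+C^TC)\succeq I$, so

$$\|D^{1/2}T^{-1}D^{1/2}\|\le1.\tag{3.4}$$

By (2.4), (3.3), and (3.4), $\|S_W\|\le1$ and $\|A_W^{-1}\|\le\kappa+2\kappa$. ∎

Section 5.1 shows that the factor $1+\eta$ is necessary in the worst case. For a definite reduced Hessian, the theorem also determines the best result for each individual system within a constant.

**COROLLARY 3.2.** *Suppose $H$ is definite, and let $\kappa_*=\inf_W\kappa(\mathcal K_W)$. Then*

$$\kappa_*\le\inf_W\max\{\kappa(A_W),\kappa(S_W),\kappa(\mathcal K_W)\}\le9\kappa_*.$$

*Proof.* Successive augmentations add their weights and leave $H$ unchanged. Apply Theorem 3.1 to a matrix $\mathcal K_{W_0}$ whose condition number is arbitrarily close to $\kappa_*$. ∎

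### 3.2. A decomposition-free version.

In complex arithmetic, the eigendecomposition of $B^TB$ can be replaced by a positive definite solve.

**COROLLARY 3.3.** *Let $\|\mathcal K\|=1$, $\kappa=\|\mathcal K^{-1}\|$, and*

$$V=\Big(\frac{B^TB}{2+2\eta}+\frac I{2\kappa}\Big)^{-1}.$$

*For the weight $\mathrm iV$, all singular values of the three matrices* (1.2) *lie in $[1/(19\kappa),\,3+2\eta]$.*

*Proof.* Keep the notation of the proof of Theorem 3.1. The change of sign made there is harmless, because the weights $\pm\mathrm iV$ give complex conjugate matrices. The matrix $V$ commutes with $W$, and $|W|/2\preceq V\preceq|W|$. Hence (3.2) also holds for the new weight.

Put $T'=M+\mathrm iV$. Since $M$ is real and symmetric, $\|V^{1/2}T'^{-1}V^{1/2}\|\le1$. In particular $\|T'^{-1}\|\le1$. For $\Delta=\mathrm iV-W$, (3.3) gives

$$\|D^{-1/2}\Delta D^{-1/2}\|\le2\sqrt2,\qquad\|D^{-1/2}\Delta V^{-1/2}\|^2\le5.$$

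Insert these bounds and (3.4) into

$$T'^{-1}=T^{-1}-T^{-1}\Delta T^{-1}+T^{-1}\Delta T'^{-1}\Delta T^{-1}.$$

We find $\|D^{1/2}T'^{-1}D^{1/2}\|\le6+2\sqrt2<9$. By (2.4) and (3.3), $\|A_{\mathrm iV}^{-1}\|\le19\kappa$. ∎

## 4. Attainable condition numbers.

### 4.1. Positive definite augmented blocks.

A solver may be more sensitive to one condition number than to another. The possible exchanges turn out to be governed by four numbers: $\|B\|$, $\|E\|$, $\|X\|$, and $\alpha=\|AXA\|$.

**THEOREM 4.1.** *Suppose $H\succ0$, and let $a,s,k\ge1$. If some weight satisfies*

$$A_W\succ0,\qquad\kappa(A_W)\le a,\qquad\kappa(S_W)\le s,\qquad\kappa(\mathcal K_W)\le k,$$

*then*

$$\begin{gathered}a\ge\alpha\|X\|,\qquad as\ge\|B\|^2\|E\|^2,\\ k\ge\max\{\alpha,\|B\|\}\cdot\max\{\|X\|,\|E\|,\alpha\|E\|^2/a\}.\end{gathered}\tag{4.1}$$

*Conversely, if* (4.1) *holds, then the weight*

$$W=\alpha(B^TB+\tau I)^{-1}-M,\qquad\tau=a/\|E\|^2,$$

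*gives $A_W\succ0$, $\kappa(A_W)\le6a$, $\kappa(S_W)\le2s$, and $\kappa(\mathcal K_W)\le6k$.*

*Proof.* If $A_W\succ0$, both summands of $A_W$ in (2.3) and both summands of $A_W^{-1}$ in (2.4) are semidefinite. Hence

$$\|A_W\|\ge\max\{\alpha,\|B\|^2/\|T^{-1}\|\},\qquad\|A_W^{-1}\|\ge\max\{\|X\|,\|E\|^2/\|T\|\}.$$

This gives the first two inequalities in (4.1), and also $\|T\|\ge\alpha\|E\|^2/a$. The third follows by bounding $\|\mathcal K_W\|$ and $\|\mathcal K_W^{-1}\|$ below by the norms of their blocks.

For the converse, $T=\alpha(B^TB+\tau I)^{-1}$ is positive definite and $\|A_W\|\le2\alpha$. By (2.5),

$$\|A_W^{-1}\|\le\|X\|+\frac{\|EB^T\|^2+\tau\|E\|^2}{\alpha}\le\frac{3a}{\alpha}.$$

Also $\kappa(S_W)\le1+\|B\|^2/\tau\le2s$. Finally, use $\|T\|\le\alpha\|E\|^2/a$ in the bounds

$$\|\mathcal K_W\|\le2\alpha+\|B\|,\qquad\|\mathcal K_W^{-1}\|\le\max\{\|X\|,\|T\|\}+\|E\|.\qquad∎$$

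In particular, as long as the augmented block is positive definite, the product $\kappa(A_W)\kappa(S_W)$ cannot fall below $\|B\|^2\|E\|^2$.

### 4.2. The case $W=\gamma I$.

For semidefinite $A$, the value (1.3) always comes close to minimizing two of the three condition numbers among nonnegative scalars.

**PROPOSITION 4.2.** *Suppose $A\succeq0$. Then $\kappa(A_{\gamma_*})\le2\inf_{\gamma\ge0}\kappa(A_\gamma)$. In addition,*

$$\kappa(S_{\gamma_*})\le2\quad\text{if }\gamma_*\ge\|M\|,\qquad\kappa(\mathcal K_{\gamma_*})\le6\inf_{\gamma\ge0}\kappa(\mathcal K_\gamma)\quad\text{if }\gamma_*\le\|M\|.$$

*Proof.* Fix $\gamma\ge0$ and let $\theta=\max\{1,\gamma/\gamma_*\}$. The first assertion follows from

$$A_\gamma\preceq\theta A_{\gamma_*},\qquad\|A_\gamma\|\ge\theta\|A\|,\qquad\|A_{\gamma_*}\|\le2\|A\|.$$

The second follows from $S_{\gamma_*}^{-1}=M+\gamma_*I$ and $M\succeq0$.

For the third, $A\succeq0$ implies $\mu_p\le\|B\|\le\lambda_n$. Thus $\|\mathcal K_{\gamma_*}\|\le2\lambda_n\le2\|\mathcal K_\gamma\|$. If $\gamma_*\le\|M\|$, then (2.3) gives

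$$\|\mathcal K_{\gamma_*}^{-1}\|\le\max\{\|X\|,2\|M\|\}+\|E\|\le3\|\mathcal K_\gamma^{-1}\|.\qquad∎$$

### 4.3. The least condition number of the (1,1) block.

Without definiteness, a lower bound on $\sigma_{\min}(A_W)$ is a nonconvex constraint on $W$. There is nevertheless an exact test, which solves the completion problem of [9] for real symmetric data.

Let $0<\ell<L$. Since $A_WZ=AZ$, the singular values of $A_W$ can lie in $(\ell,L)$ only if

$$\ell<\sigma_{\min}(AZ)\le\sigma_{\max}(AZ)<L.\tag{4.2}$$

Put $F_r(x,y)=\|Ax+By\|^2-r^2\|x\|^2$. Under (4.2), the following minima exist and define quadratic forms on $\mathbb R^{2p}$:

$$q_1(v,y)=\min_{B^Tx=v}F_\ell(x,y),\qquad q_2(v,y)=\min_{B^Tx=v}\big(-F_L(x,y)\big).$$

**THEOREM 4.3.** *The following are equivalent.*

(a) *For some real $W$, not necessarily symmetric, all singular values of $A_W$ lie in $(\ell,L)$.*

(b) *The same holds for some symmetric $W$.*

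(c) *Condition* (4.2) *holds, and every convex combination of $q_1$ and $q_2$ has at least $p$ positive eigenvalues.*

Thus $\inf_W\kappa(A_W)$ is the infimum of $L/\ell$ over the pairs satisfying (c). The proof shows that $q_1$ is nondegenerate. The inertia in (c) can therefore change only at the real eigenvalues of a regular pencil of order $2p$, so (c) is a finite test.

We borrow the description of symmetric completions by Lagrangian subspaces from extension theory; see [7] for operators with spectral gaps. The use of canonical forms to turn inertia counts into subspaces follows Li and Sze [16].

Let $\omega((v,y),(v',y'))=v^Ty'-y^Tv'$. A $p$-dimensional subspace on which $\omega$ vanishes is *Lagrangian*. Call a quadratic form *split* if it equals $\omega(\xi',\xi'')$, where $\xi=\xi'+\xi''$ is the decomposition along a fixed ordered pair of complementary Lagrangian subspaces.

**LEMMA 4.4.** *Let $q_1,q_2$ be split forms such that every convex combination has at least $p$ positive eigenvalues. Then both are nonnegative on some Lagrangian subspace.*

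*Proof.* The hypothesis is preserved by small perturbations, and the set of Lagrangian subspaces is compact. It therefore suffices to treat a dense set of pairs.

Choose coordinates, preserving $\omega$, in which $q_1=v^Ty$. We may assume that the subspaces defining $q_2$ are the graphs of symmetric matrices $P_1$ and $P_2$. Then

$$q_2=(y-P_2v)^T(P_1-P_2)^{-1}(y-P_1v).$$

We may also assume that $P_1,P_2$ are nonsingular and that $P_2^{-1}P_1$ has simple eigenvalues. Expand $v$ in its eigenvectors, and $y$ in the dual basis. The forms $\omega,q_1,q_2$ become direct sums. A real eigenvalue gives a block with real scalars $v,y,\pi_1,\pi_2$ and

$$q_1=vy,\qquad q_2=\frac{(y-\pi_1v)(y-\pi_2v)}{\pi_1-\pi_2}.$$

A conjugate pair gives a block with complex scalars and $\pi_1/\pi_2\notin\mathbb R$. There we take the real parts of these expressions and of $\omega$.

In a complex block, or a real block with $\pi_1\pi_2>0$, rescale $v$ and $y$ reciprocally so that $\pi_1\pi_2=1$. The substitution $v=s+t$, $y=s-t$ then gives

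$$q_1=s^2-t^2,\qquad q_2=-rs^2+t^2/r,\qquad r=\frac{\pi_1-1}{\pi_1+1},$$

and $\omega=2(ts'-st')$. For each type of block we count the positive eigenvalues of $\theta q_1+q_2$, $\theta>0$, and look for a Lagrangian subspace on which both forms are positive.

1. *Complex blocks.* Multiplying the variables by $\mathrm i$ negates both forms, so the count is at most two. Since $r\notin\mathbb R$, there is $z$ with $|z|=1$ and $\operatorname{Re}z^2>0>\operatorname{Re}(rz^2)$. The plane $s\in z\mathbb R$, $t\in\mathrm i\bar z\mathbb R$ is Lagrangian, and both forms are positive definite on it.
2. *Real blocks with $\pi_1\pi_2<0$.* The count is one. The form $q_2$ is positive on one coordinate axis, so both forms are positive on some nearby line.
3. *Real blocks with $r<0$.* The count is one, and the line $t=0$ works.
4. *Real blocks with $0<r<1$.* The count is two for $r<\theta<1/r$ and one otherwise. The line $t=\beta s$ works for $r<\beta<1$.
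5. *Real blocks with $r>1$.* The count is zero for $1/r\le\theta\le r$ and one otherwise.

Only type 5 lacks a subspace of its own. By hypothesis, for every $\theta>1$ the number of type 5 blocks with $r\ge\theta$ is at most the number of type 4 blocks with $1/r>\theta$. We can therefore match each type 5 block, with parameter $r_1$, to a distinct type 4 block, with parameter $r_2$, so that $r_1r_2<1$.

In a matched pair choose $r_1r_2<\beta^2<1$, and take the Lagrangian plane $t_1=\beta s_2$, $t_2=\beta s_1$. On it,

$$q_1=(1-\beta^2)(s_1^2+s_2^2),\qquad q_2=(\beta^2-r_1r_2)\big(s_1^2/r_2+s_2^2/r_1\big).$$

Both are positive definite. The direct sum of these planes and the subspaces of the unmatched blocks has the required properties. ∎

*Proof of Theorem* 4.3. Clearly (b) implies (a). We have

$$F_r(x,WB^Tx)=\|A_Wx\|^2-r^2\|x\|^2.\tag{4.3}$$

Under (a), both $q_1$ and $q_2$ are therefore positive definite on the graph $y=Wv$, which proves (c).

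Assume (c). We first show that $q_1$ and $q_2$ are positive multiples of split forms. For $r\in\{\ell,L\}$, let

$$\mathcal E_\pm=\{(x,y):Ax+By=\pm rx\}.$$

Each space has dimension at least $p$. If $(x,y)\in\mathcal E_\pm$ and $B^Tz=0$, then $x^TAz=\pm r\,x^Tz$. Hence $\mathcal E_\pm$ are $F_r$-orthogonal to $\ker B^T\times\{0\}$, on which $F_r$ is definite. Their intersection is trivial, because $B$ has full column rank.

It follows that $(x,y)\mapsto(B^Tx,y)$ maps $\mathcal E_+\oplus\mathcal E_-$ bijectively onto $\mathbb R^{2p}$, and that its inverse gives the minimizers defining $q_1$ or $q_2$. Moreover,

$$\omega\big((B^Tx,y),(B^Tx',y')\big)=x^T(Ax'+By')-(Ax+By)^Tx',$$

so the images of $\mathcal E_\pm$ are Lagrangian. If $(x_\pm,y_\pm)\in\mathcal E_\pm$ have images $\xi_\pm$, then

$$F_r(x_++x_-,\,y_++y_-)=-4r^2x_+^Tx_-=2r\,\omega(\xi_+,\xi_-).$$

This proves the claim.

Condition (c) persists if we slightly increase $\ell$ and decrease $L$. Apply Lemma 4.4 to the resulting forms. Since $q_2(0,y)\le-\|By\|^2$, the Lagrangian subspace contains no nonzero vector $(0,y)$. It is thus the graph of a symmetric matrix $W$, and (4.3) gives (b). ∎

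## 5. Examples.

### 5.1. The dependence on the gap is sharp.

For $0<\epsilon\le g\le1$, let

$$A=\begin{pmatrix}0&\sqrt{\epsilon/g}&1\\ \sqrt{\epsilon/g}&\epsilon&0\\1&0&-g\end{pmatrix},\qquad B=e_1.$$

Then $M=0$, $X=\operatorname{diag}(0,1/\epsilon,-1/g)$, and $E=(1,-(\epsilon g)^{-1/2},1/g)^T$. Since $1\le\|\mathcal K\|\le3$, we have

$$1/\epsilon\le\kappa(\mathcal K)\le9/\epsilon,\qquad1/g\le\eta\le3/g.$$

Every weight is a scalar $w$, which we allow to be complex. If $|w|\ge1/(2g)$, then $\kappa(\mathcal K_w)\ge|w|/\epsilon$. If $0<|w|<1/(2g)$, then $\|A_w\|\ge|w|$, and the $(2,2)$ entry of $A_w^{-1}$ has modulus

$$\frac1\epsilon\Big|1+\frac1{gw}\Big|\ge\frac1{2\epsilon g|w|}.$$

For $w=0$ the (1,1) block is singular. Thus for every weight

$$\max\{\kappa(A_w),\kappa(\mathcal K_w)\}\ge\frac1{2\epsilon g}\ge\frac{(1+\eta)\kappa(\mathcal K)}{72}.$$

Theorem 3.1 is therefore sharp, up to a constant, over the whole range of $\eta$. For $g=\epsilon$, no weight avoids squaring the condition number.

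### 5.2. The cost of positive definiteness.

Let $A=\left(\begin{smallmatrix}0&1\\1&\epsilon\end{smallmatrix}\right)$ and $B=e_1$, with $0<\epsilon\le1$. Here $H=\epsilon$ and $\kappa(\mathcal K)=O(1/\epsilon)$, whereas $\|AXA\|\|X\|\ge\epsilon^{-2}$. By Theorem 4.1, every positive definite $A_W$ has condition number at least $\epsilon^{-2}$. Thus Theorem 3.1 must allow an indefinite augmented block, and Theorem 2.3 fails if $A\succeq0$ is weakened to $H\succ0$.

### 5.3. Scalar and sparse weights.

Let $G$ be the Laplacian of a cubic expander on $p$ vertices [15], scaled so that its nonzero eigenvalues lie in $[c_0,1]$, with $c_0>0$ independent of $p$. Put $\epsilon=p^{-1/2}$ and

$$B_1=G+\epsilon I,\qquad A=\operatorname{diag}(0_{p\times p},1),\qquad B=\begin{pmatrix}B_1\\0\end{pmatrix}.$$

Then $\mathcal K$ is sparse and $\kappa(\mathcal K)\le2/\epsilon$.

Suppose $W\succ0$ has at most $m$ nonzeros per row. We have $W\preceq\|A_W\|B_1^{-2}$, and the diagonal entries of $B_1^{-2}$ are at most $1+c_0^{-2}$. Hence $\|W\|\le m(1+c_0^{-2})\|A_W\|$. Testing $B_1WB_1$ on the constant vector gives $\lambda_{\min}(A_W)\le\epsilon^2\|W\|$. Therefore

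$$\kappa(A_W)\ge\frac{\kappa(\mathcal K)^2}{4m(1+c_0^{-2})}.$$

By contrast, the weight (2.10) has a sparse inverse here and gives $\kappa(A_W)\le6\kappa(\mathcal K)$.

### 5.4. Limits of the scalar rule.

All three condition numbers need not be nearly minimal together, even for semidefinite $A$. Take $A=\operatorname{diag}(0,1,1)$ and $B=[e_1\ \ \epsilon e_2]$, with $0<\epsilon\le1$. Then $\kappa(A_1)\le2$, and $\kappa(S_\gamma)\to1$ as $\gamma\to\infty$. However, (4.1) gives $\kappa(A_\gamma)\kappa(S_\gamma)\ge\epsilon^{-2}$ for all $\gamma>0$.

For indefinite $A$, even two may be out of reach. Let $m\ge4$ be an integer, $p=m^2+2$, $n=p+1$, and

$$A=\operatorname{diag}\Big(0,\,1,\,-\frac1{m^2},\,-\frac2{m^2},\dots,-1,\,1\Big),\qquad B=\begin{pmatrix}\operatorname{diag}(1,m^{-1},m^{-1/2},\dots,m^{-1/2})\\0\end{pmatrix}.$$

The reduced Hessian is $1$. For $j=1,\dots,m^2$, the diagonal entries of $A_\gamma$ are

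$$\gamma,\qquad1+\gamma/m^2,\qquad(\gamma m-j)/m^2,\qquad1,$$

and those of $T$ are $\gamma$, $m^2+\gamma$, and $\gamma-j/m$.

Let $r_A,r_S,r_{\mathcal K}$ be the ratios of the three condition numbers to their infima over $\gamma\ge0$, with $r_S=\infty$ when $A_\gamma$ is singular. Since $\kappa(A_{2m})=2m$, $\inf_\gamma\kappa(S_\gamma)=1$, and $\kappa(\mathcal K)\le4m^2$, we obtain

$$r_A\ge\frac\gamma{2m},\qquad r_S\ge\frac{m^2}\gamma,\qquad r_{\mathcal K}\ge\frac\gamma4.$$

For $0\le\gamma\le m$, some entry of $A_\gamma$ has modulus at most $m^{-2}$, so $r_A\ge m/2$. In each of the ranges $[0,m]$, $[m,m^{3/2}]$, and $[m^{3/2},\infty)$, at least two of the ratios are therefore at least $\sqrt m/2$.

## 6. Concluding remarks.

For a positive semidefinite (1,1) block, singularity can be removed at the cost of a bounded factor in each eigenvalue. The squaring seen with scalar parameters comes from restricting the weight. For an indefinite (1,1) block the condition number can still be preserved up to a constant if the reduced Hessian is definite, and otherwise its gap at zero gives the order of the worst-case loss. The constants are independent of the dimensions, and all statements can be applied after symmetric block diagonal preconditioning.

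The weight (2.6) serves as an existence proof and a benchmark. The weights intended for computation are those of Proposition 2.4 and Corollary 3.3, which control only the extremes of the spectra and require estimates of a few extreme eigenvalues. We have not tested them numerically.

Two questions remain open. One is whether a sign-changing weight can preserve every singular value when $A$ is indefinite and $H$ is definite. The other is to describe the attainable triples of condition numbers, for a given system, when $A_W$ is allowed to be indefinite.
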